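\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathsf Q}
\newcommand{\nn}{\mathsf n}
\newcommand{\rmd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\logo}{\widetilde{\mathcal O}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\off}{off}

\begin{document}
\title{Lagrangian Duality for Log-Concave Sampling under Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
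In convex optimization, a few constraints can be traded for Lagrange multipliers at almost no cost. In this paper, we prove the same for sampling. A strongly log-concave density on $\R^p$, restricted by $k$ convex inequalities, can be sampled to total variation error $\eps$ using $e^{O(k)}\operatorname{polylog}(p/\eps)$ draws from unconstrained densities whose potential is the Lagrangian plus an isotropic quadratic. No smoothness is needed, and the multipliers are bounded independently of $\eps$. For smooth data and fixed $k$, constrained sampling thus reduces, with polylogarithmic overhead, to unconstrained sampling at an explicit condition number $\kappa_*$. A converse reduction shows that $\kappa_*$ has the right order. For arbitrarily many smooth constraints, we obtain a sampler that makes $\operatorname{poly}(k)\,\kappa_*(p\kappa_*/\eps)^{o(1)}$ first-order queries from a cold start. The algorithm runs stochastic localization while adjusting the multipliers, and removes the resulting bias by a critical branching process.
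\end{abstract}

\section{Introduction}

Many problems in Bayesian inference and statistical physics call for samples from a density
\[
\nu(x)\propto e^{-f(x)}\mathbf 1_{\K}(x),\qquad
\K=\{x\in\R^p:\phi_1(x)\leqslant0,\dots,\phi_k(x)\leqslant0\},
\]
where $f$ is strongly convex and the $\phi_i$ are convex. Often $k$ is small and $p$ is large.

Without constraints, the problem has recently become much cheaper. At condition number $\kappa$, it can be solved with $\logo(\kappa^{2/3}p^{1/3})$ gradient queries~\cite{CCRZ}, or with $\kappa(p\kappa/\eps)^{o(1)}$ queries~\cite{OAI,GYH}. The usual way to transfer such results to $\K$ is penalization~\cite{BDMP,GHZ,YZY}. The indicator is replaced by a quadratic wall of width $\lambda$, which gives a smooth surrogate $\nu^\lambda$. If $f$ is $M$-smooth and the squared distance defining the wall is $M_0$-smooth, the surrogate has smoothness
\[
M^\lambda=M+M_0/\lambda^2 .
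\]
Yu, Zhang and Yu~\cite{YZY} proved that its Wasserstein bias is in general $\Omega(\lambda)$. The wall must therefore stiffen as $\eps$ decreases, and their best rate is $\logo(\eps^{-8/3})$ in ${\sf W}_1$.

Optimization has a better remedy. One minimizes the Lagrangian $f+\sum_i\mu_i\phi_i$ and searches over the $k$ multipliers, so that a few constraints barely change the complexity~\cite{Xu}. The obvious analogue for sampling fails. Take a standard Gaussian, split the coordinates into $k$ equal blocks, and restrict the norm of each block to half its typical value. Under $\nu$, each squared norm fluctuates by $O(1)$. Under a Lagrangian density of the right scale, it fluctuates by order $\sqrt p$. For fixed $k$ the two laws are asymptotically singular, and rejection sampling needs order $p^{k/2}$ draws.

We show that polylogarithmically many draws suffice if a quadratic may be added to the Lagrangian. Adding it only improves the conditioning. The contributions of this paper are the following.
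\begin{itemize}
\item In Section~\ref{sec:red}, we reduce sampling under $k$ arbitrary convex constraints to $e^{O(k)}\operatorname{polylog}(p/\eps)$ Lagrangian draws. The unconstrained sampler is a black box.
\item In Section~\ref{sec:smooth}, we treat smooth constraints. For fixed $k$, every unconstrained guarantee in total variation (TV) carries over. In the gauge setting of~\cite{YZY}, with $f$ minimized at the origin, this amounts to taking $\lambda\asymp p^{-1/2}$ at every accuracy and paying no bias. We also make the dependence on $k$ polynomial, while keeping the dependence on $p$ and $1/\eps$ subpolynomial at fixed $\kappa_*$.
\item In Section~\ref{sec:conv}, we give a converse reduction, which shows that our condition number $\kappa_*$ cannot be improved in order.
\end{itemize}
Table~\ref{tab} compares these bounds with earlier ones.

\subsection{Related Works}

For general convex bodies, projected Langevin algorithms~\cite{BEL,Leh}, proximal samplers~\cite{KVZ,DL} and reflected dynamics~\cite{LPST} need no regularity of the boundary. Their guarantees are polynomial in $p$. Liu and Chewi~\cite{LC} use $\logo(\kappa\sqrt p)$ iterations, but assume an oracle that samples Gaussians restricted to $\K$. To our knowledge, no earlier method reaches the unconstrained rates even for one general smooth constraint.

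Improving on plain rejection from an exponentially tilted law is a familiar goal in discrete sampling. Arratia and DeSalvo~\cite{AD} do so for independent coordinates, and Jain, Perkins, Sah and Sawhney~\cite{JPSS} do so for independent sets and matchings of a given size. Adjusting the tilt as variables are revealed is used for conditioned random walks in~\cite{BC}. These methods rely on product or graph structure, which is absent here.

Our tools are stochastic localization~\cite{Eld,EAM}, the splitting of promising trajectories~\cite{AV}, and the principle that rough estimates of partition functions suffice for accurate sampling~\cite{SJ}. We also use the self-concordance of log-Laplace transforms of log-concave laws~\cite{BE}. Our Gaussian approximation combines the martingale embedding of~\cite{EMZ} with the idea, from~\cite{Cha}, that functions with small Hessian are nearly Gaussian.

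\medskip\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $|a|_\Sigma=(a^\top\Sigma a)^{1/2}$ and $z_+=\max(z,0)$. The letters $c$ and $C$ denote small and large positive universal constants, which may change between occurrences. The notation $\logo$ hides polylogarithmic factors. Throughout, $p\geqslant2$ and $\eps\in(0,1/4)$.

\begin{table}[ht]
\centering
\caption{Complexities for smooth constraints when the condition numbers are bounded. The first two results also cover nonsmooth bodies.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Method & Access to $\K$ & Metric & Complexity\\
\midrule
CRKLMC~\cite{YZY} & projection & ${\sf W}_1$ & $\logo(\eps^{-8/3})$ for fixed $p$\\
Proximal gradient~\cite{LC} & restricted Gaussian samples & TV & $\logo(p^{1/2})$\\
\midrule
Corollary~\ref{cor} with~\cite{CCRZ} & $\phi_i,\nabla\phi_i$ & TV & $\operatorname{poly}(k)\,\logo(p^{1/3})$\\
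Corollary~\ref{cor} with~\cite{GYH} & $\phi_i,\nabla\phi_i$ & TV & $\operatorname{poly}(k)\,(p/\eps)^{o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main results}

We first bound the multipliers that are needed, and then describe the reduction.

\subsection{Exact Penalty for the Target Density}\label{sec:pen}

We place a strictly feasible point at the origin and normalize the constraints there.

\begin{assumption}\label{a1}
The function $f:\R^p\to\R\cup\{+\infty\}$ is closed and $m$-strongly convex, and its domain has nonempty interior. The functions $\phi_i:\R^p\to\R$ are convex, with $\phi_i(0)=-1$. A finite number $D\geqslant f(0)-\inf_\K f$ is known.
\end{assumption}

The next assumption enters our bounds only through $\ell:=\log(2kpB/\eps)$.

\begin{assumption}\label{a2}
For a known $B\geqslant\max(2,D)$, the function $f$ has a subgradient of norm at most $B\sqrt m$ at $0$, and the subgradients of each $\phi_i$ at any $x$ have norm at most $B\sqrt m\,(1+\sqrt m|x|)$.
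\end{assumption}

Set $\Lambda:=2(p+D)$ and $\nu_\Lambda\propto\exp\big(-f-\Lambda\sum_i(\phi_i)_+\big)$.

\begin{proposition}\label{prop:pen}
Under Assumption~\ref{a1}, we have $\nu_\Lambda(\K)\geqslant1/2$ and $\nu_\Lambda(\cdot\mid\K)=\nu$.
\end{proposition}

This follows from a standard dilation argument, in the spirit of~\cite{AK}. It remains to sample the nonsmooth law $\nu_\Lambda$, and this is where the difficulty lies.

\subsection{Reduction to Lagrangian Sampling}\label{sec:red}

Given $\mu\in[0,1]^k$, $t\geqslant0$ and $y\in\R^p$, a \emph{Lagrangian draw} returns an independent sample $X$ from the density proportional to
\begin{equation}\label{eq:lag}
\exp\Big(-f(x)-\Lambda\sum_i\mu_i\phi_i(x)+y\cdot x-\frac t2|x|^2\Big),
\end{equation}
together with the values $\phi_i(X)$.

\begin{theorem}\label{thm:gen}
Under Assumptions~\ref{a1} and~\ref{a2}, there is an algorithm that makes at most $e^{Ck}\ell^C$ Lagrangian draws and returns a point of $\K$ whose law is within $\eps$ of $\nu$ in total variation.
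\end{theorem}

For instance, a strongly log-concave posterior restricted to an $\ell_1$ ball costs polylogarithmically many $\ell_1$-penalized samples. If $f$ and the $\phi_i$ are separable, each draw consists of $p$ one-dimensional samples.

\paragraph{Normalized instances.}
We describe the algorithm for a target $\pi\propto\exp(-F-\sum_i(q_i)_+)$, where $q:\R^p\to\R^k$. Draws are defined as in~\eqref{eq:lag}, with $(F,q)$ in place of $(f,\Lambda\phi)$. We assume that, for a known $G\geqslant2$:
\begin{itemize}
\item[(N1)] for all $\mu\in[0,1]^k$, the function $F+\mu\cdot q$ is $1$-strongly convex and has a subgradient of norm at most $G$ at $0$;
\item[(N2)] $\|q(0)\|_1\leqslant G$ and $\|q(x)-q(x')\|_1\leqslant G(1+|x|+|x'|)|x-x'|$.
\end{itemize}
We call the instance \emph{flat} if, in addition, $F$ and $q$ are $C^2$ and
\[
\nabla^2(F+\mu\cdot q)\preccurlyeq(1+\theta)I\quad\text{for all }\mu\in[0,1]^k,\qquad\theta:=c_*k^{-9},
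\]
where $c_*$ is a small universal constant fixed in the proof of Lemma~\ref{lem:guess}.

\paragraph{The target as a slice.}
A \emph{state} is a triple $s=(t,y,\mu)$ with $\mu\in(0,1)^k$. It defines a law for $(X,U)\in\R^p\times\R^k$,
\begin{equation}\label{eq:P}
P_s(x,u)\propto\exp\Big(-F(x)-\sum_i(q_i(x)-u_i)_+-\mu\cdot u+y\cdot x-\frac t2|x|^2\Big).
\end{equation}
This law is log-concave by (N1), because $\sum_i(q_i-u_i)_+=\max_{\mu'\in[0,1]^k}\mu'\cdot(q-u)$. Under $P_s$, the vector $X$ is a Lagrangian draw and $U=q(X)+\xi$, where $\xi$ is independent of $X$ with density
\[
\nn_\mu(\xi)=\prod_i\mu_i(1-\mu_i)\,e^{-\mu_i\xi_i-(-\xi_i)_+}.
\]
Thus $\xi_i$ is the difference of independent exponential variables with rates $\mu_i$ and $1-\mu_i$. Define
\[
b_s=\E_sU,\qquad\Sigma_s=\Cov_s(U),\qquad\off(s)=|\Sigma_s^{-1/2}b_s|,\qquad V_s(\rmd x)=P_s(x,0)\,\rmd x .
\]
The total mass of $V_s$ is $v(s)=\E_s\,\nn_\mu(-q(X))$, the density of $U$ at the origin. If $t=0$ and $y=0$, then $V_s=v(s)\pi$ for every $\mu$. Our task is therefore to condition on $U=0$.

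We reveal $X$ gradually through Gaussian observations, and keep $\off(s)$ small by moving $\mu$. The origin then stays near the mean of the log-concave vector $U$, where its density can be guessed from two moments. An \emph{estimate} at $s$ is the empirical mean $\hat q$ and covariance $\hat\Gamma$ of $q(X)$ over fresh draws. It gives $\hat b=\hat q+\E\xi$, $\hat\Sigma=\hat\Gamma+\Cov(\xi)$, and a \emph{guess} for $v(s)$:
\[
H=\begin{cases}(\det\hat\Sigma)^{-1/2}&\text{in general},\\
\E\,\nn_\mu(-\hat q-\hat\Gamma^{1/2}Z),\quad Z\sim\mathcal N(0,I_k),&\text{for flat instances}.\end{cases}
\]
The second formula is an explicit $k$-dimensional integral and requires no further draws. Guesses only determine how many copies of a trajectory are kept, so their errors affect the cost and do not bias the output.

\paragraph{The algorithm.}
The parameters $\alpha,\delta,J,A,\bar A,\bar S$ are given in Appendix~\ref{app:core}. We first find a state $s_0=(0,0,\mu)$ with $\off(s_0)\leqslant\alpha$ by the ellipsoid method, and compute a guess $H_0$ there. A \emph{trial} starts from the single particle $(s_0,H_0)$ and runs for $J$ generations. In each generation, every particle $(s,H)$, with $s=(t,y,\mu)$, independently performs the following steps.

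\medskip\noindent\textbf{Step 1.} Set $h=\delta(1+t)$. Draw $X$ from $P_s$ and $Z\sim\mathcal N(0,I_p)$. Set $y'=y+hX+\sqrt hZ$ and $s'=(t+h,y',\mu)$.

\noindent\textbf{Step 2.} From an estimate at $s'$, set $a=\hat\Sigma^{-1}\hat b$ and $s''=(t+h,y',\mu+a)$. Discard the particle if $\mu+a\notin(0,1)^k$. Draw a fresh $U$ from $P_{s'}$ and set $\Xi=e^{-a\cdot U}$.

\noindent\textbf{Step 3.} Compute a guess $H''$ at $s''$. Draw $\iota\sim\mathrm{Unif}[0,1]$ and replace the particle by $\lfloor\Xi H''/H+\iota\rfloor$ copies of $(s'',H'')$.

\medskip\noindent The trial fails if a generation has more than $A\bar S$ particles. Otherwise it ends as follows.

\medskip\noindent\textbf{Step 4.} Each final particle $(s,H)$ draws a \emph{leaf} $X$ from $P_s$, with mass $\nn_\mu(-q(X))/H$. Leaves of mass above $\bar A$ are deleted. If the remaining masses sum to at most $\bar S$, output one leaf, choosing each with probability equal to its mass divided by $\bar S$. If no leaf is output, the trial fails.

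\medskip\noindent We run $\lceil2A\bar S\log(2/\eps)\rceil$ trials and return the first output, or $0$ if all of them fail.

\begin{proposition}\label{prop:core}
Under (N1) and (N2), the output is within $\eps$ of $\pi$ in total variation. The algorithm makes at most $e^{Ck}\log^C(kpG/\eps)$ draws, and at most $(k\log(kpG/\eps))^C$ draws if the instance is flat.
\end{proposition}

\subsection{Improved Bounds for Smooth Constraints}\label{sec:smooth}

\begin{assumption}\label{a3}
The functions $f$ and $\phi_i$ are $C^2$ on $\R^p$, with $\nabla^2f\preccurlyeq MI$ and $\nabla^2\phi_i\preccurlyeq LI$. Moreover, $B\geqslant\kappa_*$, where
\[
\kappa_*:=\frac{M+(p+D)L}{m}.
\]
\end{assumption}

\begin{example}[Half-spaces and ellipsoids]
A half-space has $L=0$. A centered ellipsoid with shortest semi-axis $r$ has $L=2/r^2$. If $D\lesssim p$ and $r\gtrsim\sqrt{p/M}$, any intersection of such sets has $\kappa_*\asymp M/m$. This includes sets of probability $e^{-\Omega(p)}$ under the unconstrained law. Nothing is assumed about the angles at which the boundaries meet.
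\end{example}

\begin{example}[Gauge projection]\label{ex:gauge}
Let $\K$ be a convex body with $C^2$ boundary, with $0$ in its interior, and with Minkowski functional $g$. Suppose, as in~\cite{YZY}, that $d_\K=(g-1)_+^2$ is $M_0$-smooth. Then so is $g^2=\lim_{t\to\infty}t^{-2}d_\K(t\,\cdot)$, and hence $|\nabla g^2|^2\leqslant2M_0g^2$. Fix a convex nondecreasing $C^2$ function $\chi$ that equals $-1$ on $[0,1/4]$, vanishes at $1$, and is affine on $[1,\infty)$. The single constraint $\phi=\chi(g^2)$ describes $\K$, and the chain rule gives $L\leqslant CM_0$.
\end{example}

The conditional laws used by the proximal sampler~\cite{LST} are flat instances at a step size of order $1/(\operatorname{poly}(k)\,m\kappa_*)$. This removes the exponential dependence on $k$.

\begin{theorem}\label{thm:smooth}
Under Assumptions~\ref{a1}--\ref{a3}, the conclusion of Theorem~\ref{thm:gen} also holds with at most $\kappa_*(k\ell)^C$ Lagrangian draws, each from a density with condition number at most $2$.
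\end{theorem}

A \emph{query} returns the values and gradients of $f,\phi_1,\dots,\phi_k$ at one point. Let $\Q(p,\kappa,\eps)\geqslant1$ be the worst-case number of queries needed to sample $e^{-h}$ on $\R^p$ to TV error $\eps$, over all $h\in C^2$ with $I\preccurlyeq\nabla^2h\preccurlyeq\kappa I$ and minimizer $0$. It is known that $\Q(p,\kappa,\eps)=\logo(\kappa^{2/3}p^{1/3})$~\cite[Theorem 3.2]{CCRZ}, and that $\Q(p,2,\eps)\leqslant C_a(p/\eps)^a$ for every fixed $a>0$~\cite[Theorem 1]{GYH}.

\begin{corollary}\label{cor}
Under Assumptions~\ref{a1}--\ref{a3}, each of the following numbers of queries suffices to produce a point of $\K$ whose law is within $\eps$ of $\nu$ in total variation.

\noindent\textbf{(a)} $e^{Ck}\ell^C\big(\Q(p,2k\kappa_*,\eps e^{-Ck}\ell^{-C})+\sqrt{\kappa_*}\big)$. For fixed $k$, this is $\logo(\kappa_*^{2/3}p^{1/3})$.

\noindent\textbf{(b)} $\kappa_*(k\ell)^C\,\Q\big(p,2,\eps\kappa_*^{-1}(k\ell)^{-C}\big)$. This is at most $(k\log B)^C\kappa_*(p\kappa_*/\eps)^{o(1)}$.
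\end{corollary}

If $\K$ has diameter $R$, the errors in ${\sf W}_1$ and ${\sf W}_2$ are at most $R\eps$ and $R\sqrt\eps$. The corollary therefore gives Wasserstein guarantees as well.

\subsection{A Converse Reduction}\label{sec:conv}

The term $pL$ in $\kappa_*$ has no counterpart in optimization, where the multiplier vanishes if the minimizer of $f$ is feasible. For sampling, this term is necessary.

\begin{proposition}\label{prop:conv}
Let $\kappa\geqslant1$ and $p\geqslant Cn^2/\eps$. Suppose that $N$ queries suffice to reach error $\eps$ on every instance with $k=1$, $f=|x|^2/2$, $D=0$ and $\kappa_*\leqslant B=11\kappa$. Then
\[
\Q(n,\kappa,2\eps)\leqslant N+1 .
\]
For a small universal $\eps$, we have $N+1\geqslant c\min(\sqrt\kappa,\sqrt p)$, even if $\K$ is known to be a centered ellipsoid.
\end{proposition}

Together with Corollary~\ref{cor}(a), this shows that sampling under one smooth constraint and unconstrained sampling at condition number of order $\kappa_*$ reduce to each other. The converse direction squares the dimension.

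\section{Relation to~\cite{YZY} and~\cite{CKK}}

\subsection{Comparison with~\cite{YZY}}

In the setting of Example~\ref{ex:gauge}, the algorithms of~\cite{YZY} run on a potential of smoothness $M+M_0/\lambda^2$ with $\lambda\to0$ as $\eps\to0$. Our potentials have smoothness $M+C(p+D)M_0$, plus a quadratic, at every accuracy. Any sampler with a TV guarantee can be applied to them. For example, the randomized midpoint scheme of~\cite{ACZ} keeps its unconstrained rate $\logo(\eps^{-2/3})$.

The bias of $\nu^\lambda$ could also be removed by rejecting infeasible samples. For the standard Gaussian on the ball of radius $\sqrt p/2$, constant acceptance requires $\lambda\lesssim1/p$, which gives condition number at least of order $p$. In the same example $\kappa_*=O(1)$. On the other hand, the Euclidean penalty of~\cite{YZY} is smooth for every convex body, whereas our gradient bounds require Assumption~\ref{a3}.

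\subsection{Comparison with~\cite{CKK}}

Chamon, Karimi and Korba develop Lagrangian duality for constraints that hold in expectation. There the solution is itself a Lagrangian density, and the task is to find its multiplier. This is analogous to our initialization. For constraints that hold almost surely, the target can be nearly singular to every Lagrangian density, and Steps 1--4 bridge this gap.

\section{Discussion}

Our bounds count oracle calls. We have not optimized the powers of $k$ and $\ell$, which are large. Whether the factor $e^{Ck}$ in Theorem~\ref{thm:gen} can be made polynomial without smoothness remains open.

The proof of Theorem~\ref{thm:smooth} uses convexity only through two consequences: $\nu_\Lambda(\K)\geqslant1/2$, and a log-Sobolev inequality for $\nu_\Lambda$ with constant $m$. Whenever these hold, it also applies to nonconvex $f$ and $\phi_i$ with $\|\nabla^2f\|\leqslant M$, $\|\nabla^2\phi_i\|\leqslant L$ and $m\leqslant M$.

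\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. \emph{SIAM J. Optim.}, 2022.
\end{thebibliography}

\appendix
\section{Proofs of Sections~\ref{sec:pen} and~\ref{sec:red}}

We use the following known facts. In the first two, $W\in\R^k$ is log-concave with mean zero, identity covariance and density $\varrho$.
\begin{itemize}
\item[(F1)] $\|w\cdot W\|_{L^r}\leqslant Cr|w|$ for all $r\geqslant1$ (Borell's lemma).
\item[(F2)] $e^{-Ck}\leqslant\varrho(0)\leqslant e^{Ck}$, and $|\log\varrho(w)-\log\varrho(0)|\leqslant Ck|w|$ for $|w|\leqslant1/9$. The upper bound on $\varrho(0)$ is the slicing theorem~\cite{KL}. The rest is in~\cite[Theorem 5.14]{LV}.
\item[(F3)] A $\sigma^{-2}$-strongly log-concave law on $\R^p$ satisfies $\Var\psi\leqslant\sigma^2\E|\nabla\psi|^2$ and the corresponding log-Sobolev inequality. Its $1$-Lipschitz functions have $\sigma$-subgaussian deviations, and $\E|X-x^*|^2\leqslant p\sigma^2$, where $x^*$ is the mode.
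\end{itemize}

\noindent\textbf{Additional Notation.} \emph{Whitening at $s$} means multiplying $U$, $q$ and $\xi$ by $\Sigma_s^{-1/2}$, and increments of $\mu$ by $\Sigma_s^{1/2}$. A bar on a random variable denotes centering. A pair $(\hat q,\hat\Gamma)$ with $\hat\Gamma\succcurlyeq0$ is \emph{$\gamma$-accurate} at $s$ if, after whitening, $|\hat q-\E_sq|\leqslant\gamma$ and $\|\hat\Gamma-\Cov_s(q)\|\leqslant\gamma$. Note that
\begin{equation}\label{eq:noise}
\Sigma_s\succcurlyeq\Cov(\xi)=\operatorname{diag}\big(\mu_i^{-2}+(1-\mu_i)^{-2}\big)\succcurlyeq I .
\end{equation}
Since $\bar q=\E[\bar U\mid X]$, Jensen's inequality extends (F1) from the whitened $\bar U$ to the whitened $\bar q$.

\subsection{Proof of Proposition~\ref{prop:pen}}

Let $Z(t)$ be the integral of $e^{-f}$ over $\{\max_i\phi_i\leqslant t\}$, for $t\geqslant0$. If $x$ lies in this set and $x'=x/(1+t)$, convexity gives $x'\in\K$ and
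\[
f(x)\geqslant(1+t)f(x')-tf(0)\geqslant f(x')-tD.
\]
Hence $Z(t)\leqslant(1+t)^pe^{tD}Z(0)\leqslant e^{\Lambda t/2}Z(0)$. The normalizing constant of $\nu_\Lambda$ is therefore at most
\[
\int e^{-f-\Lambda\max_i(\phi_i)_+}=\int_0^\infty\Lambda e^{-\Lambda t}Z(t)\,\rmd t\leqslant2Z(0).
\]
The penalty vanishes on $\K$, which gives both claims.\qed

\subsection{Proof of Proposition~\ref{prop:core}}\label{app:core}

The idea is to let a particle $(s,H)$ carry the measure $V_s/H$. Steps 1--3 preserve the total measure in expectation, and every particle has mass bounded above and below. The population is thus a critical branching process, and its total mass has an exponential tail. We state four lemmas, which are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:guess}
There is $\beta=ck^{-6}$ with the following property. If $\off(s)\leqslant\beta$ and $H$ is computed from a $\beta$-accurate pair, then $A^{-1}\leqslant v(s)/H\leqslant A$. Here $A=e^{Ck}$ in general, and $A=2$ for flat instances.
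\end{lemma}

For a small $\zeta>0$, chosen at the end, set
\[
\alpha=c\min\Big(\beta,\frac1{\log(1/\zeta)}\Big),\quad\gamma=c\alpha,\quad\delta=\frac{c\alpha^2}{k^2\log(k/\zeta)},\quad R_0=\frac{G+\sqrt p}\zeta,\quad T=\frac{CpG^2R_0^2}{\zeta^2}.
\]
Let $J$ be the least integer with $(1+\delta)^J\geqslant1+T$, and put
\[
\bar A=5A^3,\qquad\bar S=\bar A(J+2)\log(1/\zeta).
\]
Every estimate uses $n=\lceil Ck^2\gamma^{-2}\log^5(k/\zeta)\rceil$ draws, and is then $\gamma$-accurate with probability at least $1-\zeta$. Indeed, by (F1), the whitened variables $\bar q_i$ and $\bar q_i\bar q_j$ have $L^r$ norm at most $Cr^2$. By the Marcinkiewicz--Zygmund inequality, their empirical means have $L^r$ error at most $Cr^{5/2}/\sqrt n$. Markov's inequality with $r=\lceil\log(2k^2/\zeta)\rceil$ and a union bound give the claim.

The \emph{mass} of a particle $(s,H)$ is $v(s)/H$. The particle is \emph{good} if $\off(s)\leqslant\alpha$ and its mass lies in $[1/A,A]$.

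\begin{lemma}\label{lem:init}
There is a procedure that uses at most $Ck^2\log(kpG/\alpha)$ estimates and, if they are all $\gamma$-accurate, returns $\mu$ with $\off(0,0,\mu)\leqslant\alpha$.
\end{lemma}

\begin{lemma}\label{lem:step}
Apply Steps 1--3 to a good particle $(s,H)$. On an enlarged probability space, there is an event $\mathcal G$ of probability at least $1-4\zeta$ on which all children are good and their total mass is at most $\bar A$. The expectation of $\mathbf 1_{\mathcal G}$ times their total measure is at most $V_s/H$, and has mass at least $(1-CA^2\zeta)v(s)/H$.
\end{lemma}

\begin{lemma}\label{lem:end}
If $s=(t,y,\mu)$ with $t\geqslant T$, then $V_s\{x:|x|\leqslant R_0,\ \nn_\mu(-q(x))>4v(s)\}\leqslant\zeta v(s)$.
\end{lemma}

We now prove the proposition. By Lemmas~\ref{lem:guess} and~\ref{lem:init}, the root is good except with probability $Ck^2\log(kpG/\alpha)\zeta$. Condition on a good root. Its measure is $S_0\pi$, with $S_0\in[1/A,A]$.

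Consider first an \emph{ideal} trial, in which the children of a particle are deleted when its event $\mathcal G$ fails. For the analysis, let the population keep evolving even if it exceeds the cap. All particles are then good. Let $S_j$ be the total mass of generation $j\leqslant J$, and $S_{J+1}$ the total mass of the leaves that are not deleted.

\medskip\noindent\emph{The expected measure.}
By Lemma~\ref{lem:step} and induction, the expected measure of generation $J$ is at most $S_0\pi$ and has mass at least $(1-CA^2J\zeta)S_0$. Before deletion, the weighted leaves have this same expected measure.

The potential of $\pi$ is $\max_\mu(F+\mu\cdot q)$, which is $1$-strongly convex with a subgradient of norm at most $G$ at $0$. By (F3), $\E_\pi|X|\leqslant G+\sqrt p$, so $\pi(|x|>R_0)\leqslant\zeta$. A deleted leaf satisfies $\nn_\mu(-q(X))>4v(s)$. By Lemma~\ref{lem:end}, deletion therefore removes expected mass at most $2\zeta S_0$.

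\medskip\noindent\emph{The size of the population.}
A particle of mass $\omega$ has offspring, or a leaf, of total mass $\omega'\in[0,\bar A]$ with $\E\omega'\leqslant\omega$. For $0\leqslant z\leqslant1/\bar A$, this gives $\E e^{z\omega'}\leqslant\exp(z(1+z\bar A)\omega)$. The numbers $z_j=1/(\bar A(j+1))$ satisfy $z_{j+1}(1+z_{j+1}\bar A)\leqslant z_j$. Since particles evolve independently, $\exp(z_jS_j)$ is a supermartingale with initial value at most $e$. Hence $S^*=\max_{j\leqslant J+1}S_j$ satisfies
\[
\PP(S^*>x)\leqslant\exp\Big(1-\frac{x}{\bar A(J+2)}\Big),\qquad\text{so}\qquad\E[S^*;S^*>\bar S]\leqslant6\bar S\zeta .
\]
On $\{S^*\leqslant\bar S\}$, every generation has at most $A\bar S$ particles, so neither cap is exceeded.

\medskip\noindent\emph{The output.}
It follows that the output of an ideal trial has a subprobability law that is at most $(S_0/\bar S)\pi$ and has mass at least $(1-CA\bar S\zeta)S_0/\bar S$. Conditionally on success, the output is thus within $CA\bar S\zeta$ of $\pi$. If $CA\bar S\zeta\leqslant1/2$, each trial succeeds with probability at least $1/(2A\bar S)$, and all trials fail with probability at most $\eps/2$.

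The actual algorithm agrees with the ideal one until some event $\mathcal G$ fails. It performs at most $JA\bar S$ transitions per trial. By a union bound, its total error is at most
\[
\eps/2+\zeta\big(Ak\log(pG/(\eps\zeta))\big)^C .
\]
This is at most $\eps$ when $\zeta=(\eps/(AkpG))^{C'}$ for a large universal $C'$. The number of draws is polynomial in $A$, $k$ and $\log(pG/\eps)$, as claimed.\qed

\subsection{Proof of Theorem~\ref{thm:gen}}

Rescale so that $m=1$. Then $F=f$ and $q=\Lambda\phi$ satisfy (N1) and (N2) with $G=2k\Lambda B$, and $\pi=\nu_\Lambda$. Use Proposition~\ref{prop:core} to generate $r=\lceil\log_2(2/\eps)\rceil$ independent samples, each with error $\eps/(2r)$. Return the first one that lies in $\K$, or $0$ if there is none. By Proposition~\ref{prop:pen}, the error is at most $\eps/2+2^{-r}\leqslant\eps$.\qed

\subsection{Proof of Auxiliary Lemmas}\label{app:aux}

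We first record how $b_s$ and $\Sigma_s$ vary with the state.

\medskip\noindent\textbf{Changing the multiplier.}
Fix $t$ and $y$. Let $(b,\Sigma)$ and $(b',\Sigma')$ correspond to $\mu$ and $\mu+a$, and let $r=|a|_\Sigma$. If $r\leqslant c$, then $\mu+a\in(0,1)^k$ by~\eqref{eq:noise}. The new law has density proportional to $e^{-a\cdot\bar U}$ with respect to the old one. Expanding the exponential and using (F1) gives $\|e^{-a\cdot\bar U}-1\|_{L^2}\leqslant Cr$. By the Cauchy--Schwarz inequality and (F1), we obtain the first bound in
\begin{equation}\label{eq:T1}
(1-Cr)\Sigma\preccurlyeq\Sigma'\preccurlyeq(1+Cr)\Sigma,\qquad|\Sigma^{-1/2}(b'-b+\Sigma a)|\leqslant Cr^2 .
\end{equation}
The second follows by integrating $\partial b/\partial\mu=-\Sigma$.

For arbitrary $\mu$ and $\mu+a$ in the open cube, let $\bar r=\max(|a|_\Sigma,|a|_{\Sigma'})$. Applying~\eqref{eq:T1} near the endpoint that attains this maximum gives
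\begin{equation}\label{eq:T2}
(b-b')\cdot a=\int_0^1|a|^2_{\Sigma(\mu+za)}\,\rmd z\geqslant c\min(\bar r,\bar r^2).
\end{equation}

\medskip\noindent\textbf{Localization.}
Fix $s=(t_0,y,\mu)$ and whiten at $s$. Let $(X,U)\sim P_s$ and $y_t=y+(t-t_0)X+\mathbf B_{t-t_0}$, where $\mathbf B$ is an independent Brownian motion. Given this path up to time $t$, the law of $(X,U)$ is $P_{s_t}$ with $s_t=(t,y_t,\mu)$. In particular, $V_{s_t}(E)$ is a bounded martingale for every Borel set $E$.

The filtering equation reads $\rmd\E_t\psi=\Cov_t(\psi,X)\cdot\rmd W_t$, for a Brownian motion $W$~\cite{Eld,EAM}. With It\^o's formula, it gives
\begin{equation}\label{eq:sde}
\rmd b_t=\Cov_t(U,X)\,\rmd W_t,\qquad\Sigma_t=I+\mathbf M_t-[b]_t,\qquad\rmd\mathbf M^{ij}_t=\Cov_t(\bar U_i\bar U_j,X)\cdot\rmd W_t .
\end{equation}
Here $\mathbf M_{t_0}=0$, bars refer to time $t$, and $[b]_t$ is the quadratic covariation matrix of $b$. By (F3),
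\begin{equation}\label{eq:cs}
|\Cov_t(\psi,X)|^2\leqslant\Var_t(\psi)/(1+t).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
We have $v(s)=(\det\Sigma_s)^{-1/2}\varrho(-\Sigma_s^{-1/2}b_s)$, where $\varrho$ is the density of the whitened $\bar U$. The general case follows from (F2).

Now let the instance be flat, and whiten at $s$, which multiplies $v(s)$ and $H$ by the same factor. Comparing $\mu=0$ with the coordinate vectors shows that the original $q_i$ have Hessians of norm at most $\theta$. By~\eqref{eq:noise}, the whitened ones have Hessians of norm at most $\sqrt k\,\theta$.

\medskip\noindent\emph{The martingale $\mathbf M$ is small.}
Run the localization for all $t\geqslant t_0$, and let $\tau$ be the first time at which $\|\mathbf M_t\|\geqslant\beta$. Before $\tau$, we have $\Sigma_t\preccurlyeq2I$. The gradient of the potential of $X$ at time $t$ is $(1+t)x+\rho(x)$, where $\rho$ is $\theta$-Lipschitz. For $\psi=\bar q_i\bar q_j$ and a unit vector $w$, integration by parts gives
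\[
(1+t)\Cov_t(\psi,w\cdot X)=\Cov_t(q_i,\partial_wq_j)+\Cov_t(q_j,\partial_wq_i)-\Cov_t(\psi,w\cdot\rho).
\]
By (F1), the variances of $q_i$, $q_j$ and $\psi$ are at most $C$. By (F3), those of $\partial_wq_i$, $\partial_wq_j$ and $w\cdot\rho$ are at most $k\theta^2/(1+t)$. Since $\xi$ is independent of $X$,
\[
|\Cov_t(\bar U_i\bar U_j,X)|^2=|\Cov_t(\psi,X)|^2\leqslant Ck\theta^2(1+t)^{-3}.
\]
Each entry of $\mathbf M$ thus has quadratic variation at most $Ck\theta^2$ up to $\tau$. The exponential martingale inequality gives
\begin{equation}\label{eq:tau}
\PP(\tau<\infty)\leqslant2k^2\exp\big(-c\beta^2/(k^3\theta^2)\big).
\end{equation}

\noindent\emph{Coupling with a Gaussian.}
Let $\Gamma=\Cov_s(q)$. By~\eqref{eq:sde}, $\Cov_t(q)=\Gamma+\mathbf M_t-[b]_t$. This matrix is positive semidefinite, so $[b]_\tau\preccurlyeq\Gamma+\beta I$. With an independent standard Gaussian $Z$, put
\[
Y=\E_\tau q+(\Gamma+\beta I-[b]_\tau)^{1/2}Z .
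\]
Optional stopping for the bounded martingale $\exp(\mathrm i\,w\cdot\E_tq+w^\top[b]_tw/2)$, $t\leqslant\tau$, shows that $Y\sim\mathcal N(\E_sq,\Gamma+\beta I)$.

Since $y_t/t\to X$, martingale convergence gives $\E_tq\to q(X)$ and $\Cov_t(q)\to0$. On $\{\tau=\infty\}$, we therefore have $[b]_\infty\succcurlyeq\Gamma-\beta I$ and $|Y-q(X)|\leqslant\sqrt{2\beta}|Z|$. Write $Y=\E_sq+(\Gamma+\beta I)^{1/2}Z'$ and define
\[
\hat U=\hat q+\hat\Gamma^{1/2}Z'+\xi .
\]
Here $Z'$ is standard Gaussian and independent of $\xi$, so $H$ is the density of $\hat U$ at $0$. Positive semidefinite matrices satisfy $\|\Gamma_1^{1/2}-\Gamma_2^{1/2}\|\leqslant\|\Gamma_1-\Gamma_2\|^{1/2}$. Consequently,
\begin{equation}\label{eq:couple}
|U-\hat U|\leqslant\beta+\sqrt{2\beta}\,(|Z|+|Z'|)\qquad\text{on }\{\tau=\infty\}.
\end{equation}

\noindent\emph{Comparing the densities.}
Both $U$ and $\hat U$ are log-concave, with mean of norm at most $2\beta$ and covariance within $\beta$ of $I$. Let $r=c_1/k$ and suppose $\beta\leqslant r$. By (F2), for a small universal $c_1$, each density stays within a factor $1.1$ of its value at $0$ on the ball of radius $2r$. Let $\upsilon$ be the volume of the ball of radius $r$. By (F2) again, $v(s)\upsilon$ and $H\upsilon$ are at least $e^{-C_1k^2}$, for a universal $C_1$.

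Take $\beta=c_2k^{-6}$ and $\theta=c_*k^{-9}$, choosing first $c_2$ and then $c_*$ small. Then~\eqref{eq:tau}, \eqref{eq:couple} and the Gaussian tail bound give
\[
\PP\big(|U-\hat U|>r/(100k)\big)\leqslant0.1\,e^{-C_1k^2}.
\]
Comparing the events $\{|U|\leqslant r\}$ and $\{|\hat U|\leqslant r+r/(100k)\}$ yields
\[
v(s)\upsilon/1.1\leqslant1.1\,e^{0.01}H\upsilon+0.1\,v(s)\upsilon .
\]
Hence $v(s)\leqslant2H$. Exchanging $U$ and $\hat U$ gives $H\leqslant2v(s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Take $t=0$ and $y=0$. The logarithm of the normalizing constant in~\eqref{eq:P} has gradient $-b$ in $\mu$, and tends to infinity at the boundary of the cube. So $b=0$ at some $\mu^*\in(0,1)^k$. By (N1), (N2) and (F3), $\E|q(X)|^2\leqslant(pG)^C$. At $\mu^*$ we have $1/\mu_i^*-1/(1-\mu_i^*)=-\E q_i$, and one of these two fractions is at most $2$. Hence the covariance $\Sigma^*$ at $\mu^*$ has norm at most $(pG)^C$.

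The set $\mathcal E=\{\mu':|\mu'-\mu^*|_{\Sigma^*}\leqslant\gamma\}$ therefore contains a ball of radius $\gamma(pG)^{-C}$. It lies in the open cube, and by~\eqref{eq:T1} its points have $\off\leqslant2\gamma$.

Run the ellipsoid method (bisection if $k=1$) from the ball circumscribing the cube. If the current center $\mu$ is outside the open cube, cut along a violated coordinate. Otherwise, compute an estimate. If $|\hat\Sigma^{-1/2}\hat b|\leqslant\alpha/2$, stop; accuracy then gives $\off\leqslant\alpha$. If not, then $\off\geqslant\alpha/4$ at $\mu$, and we keep the half-space $\{\mu':\hat b\cdot(\mu'-\mu)\geqslant0\}$.

This half-space contains $\mathcal E$. Indeed, suppose that $\mu+a\in\mathcal E$ and $\hat b\cdot a<0$. Then
\[
(b-b')\cdot a\leqslant\gamma|a|_\Sigma+2\gamma|a|_{\Sigma'}\leqslant3\gamma\bar r .
\]
By~\eqref{eq:T2}, $\bar r\leqslant C\gamma$. By~\eqref{eq:T1}, $\off\leqslant C\gamma<\alpha/4$ at $\mu$, a contradiction. Each cut multiplies the volume by at most $e^{-c/k}$, so the method stops within the stated number of steps.
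\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Realize Step 1 as the localization on $[t_0,t_1]$, where $t_1=t_0+\delta(1+t_0)$, and whiten at $s$. Let $\tau$ be the first time at which $|b_t-b_{t_0}|\geqslant\alpha$ or $\|\Sigma_t-I\|\geqslant\alpha$. By~\eqref{eq:sde}, \eqref{eq:cs} and (F1), up to time $\tau\wedge t_1$ each entry of $b$ and $\mathbf M$ has quadratic variation at most $C\delta$, and $\|[b]_t\|\leqslant2\delta\leqslant\alpha/2$. Thus
\[
\PP(\tau\leqslant t_1)\leqslant4k^2\exp\big(-c\alpha^2/(k^2\delta)\big)\leqslant\zeta .
\]
For $t\leqslant\tau$, we have $\off(s_t)\leqslant3\alpha\leqslant\beta$, and the exact moments of $q$ at $s$ are $\beta$-accurate at $s_t$. Applying Lemma~\ref{lem:guess} with these moments to both $s$ and $s_t$ gives $v(s_t)\leqslant A^2v(s)$. By optional stopping,
\begin{equation}\label{eq:loc}
\E[V_{s'};\tau>t_1]\leqslant V_s,\qquad\E[v(s');\tau>t_1]\geqslant(1-A^2\zeta)v(s).
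\end{equation}

Now condition on the path and on the estimate in Step 2. Suppose that $\tau>t_1$ and that this estimate is $\gamma$-accurate. After whitening at $s'$, we have $|b_{s'}|\leqslant3\alpha$, $|a|\leqslant4\alpha$ and $|a-b_{s'}|\leqslant2\gamma$. By~\eqref{eq:T1}, $s''$ is a state and $\off(s'')\leqslant3\gamma+C\alpha^2\leqslant\alpha$. By (F1) and the choice of $\alpha$,
\[
\E\Xi\geqslant1/2,\qquad\E\Xi^2\leqslant2,\qquad\PP(\Xi>2)\leqslant2e^{-c/\alpha}\leqslant\zeta^2 .
\]
The Cauchy--Schwarz inequality gives $\E[\Xi;\Xi\leqslant2]\geqslant(1-3\zeta)\E\Xi$. Moreover, $P_{s''}(x,u)=P_{s'}(x,u)e^{-a\cdot u}/\E\Xi$. Setting $u=0$ yields
\begin{equation}\label{eq:tilt}
(\E\Xi)\,V_{s''}=V_{s'} .
\end{equation}

Let $\mathcal G$ be the event that $\tau>t_1$, both estimates are $\gamma$-accurate, and $\Xi\leqslant2$. It has probability at least $1-4\zeta$. On $\mathcal G$, the children are good by Lemma~\ref{lem:guess}, and their total mass is at most
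\[
\Big(\frac{\Xi H''}H+1\Big)\frac{v(s'')}{H''}\leqslant\frac{4v(s')}H+A\leqslant4A^3+A\leqslant\bar A .
\]
Averaged over $\iota$, their total measure is $\Xi V_{s''}/H$, whatever the value of $H''$. Next average over $\Xi$ and the two estimates, using~\eqref{eq:tilt}. On $\{\tau>t_1\}$, the conditional expectation of $\mathbf 1_{\mathcal G}\Xi V_{s''}$ given the path lies between $(1-5\zeta)V_{s'}$ and $V_{s'}$. The claim now follows from~\eqref{eq:loc}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:end}]
Let $G_1=3GR_0$ and $|x|\leqslant R_0$. For any $x'$, with $d=|x-x'|$, condition (N2) gives
\[
\|q(x)-q(x')\|_1\leqslant G_1(d+d^2)\leqslant\tfrac12+2G_1^2d^2 .
\]
The function $\log\nn_\mu$ is $1$-Lipschitz for the $\ell_1$ norm. By Jensen's inequality, (F3) and $t\geqslant T$,
\[
\log\frac{\nn_\mu(-q(x))}{v(s)}\leqslant\tfrac12+2G_1^2\,\E_s|x-X|^2\leqslant1+Y(x),\qquad Y(x):=2G_1^2|x-\E_sX|^2 .
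\]
Again by (F3) and the choice of $T$, we have $\E_sY\leqslant\zeta^2/50$ and $\E_se^{2Y}\leqslant2$. Since $\log4-1>1/3$, the measure in question is at most
\[
v(s)\,\E_s[e^{1+Y};Y>1/3]\leqslant v(s)\,e\sqrt{6\,\E_sY}\leqslant\zeta v(s).\qedhere
\]
\end{proof}

\section{Proofs of Sections~\ref{sec:smooth} and~\ref{sec:conv}}

\subsection{Proof of Theorem~\ref{thm:smooth}}

Rescale so that $m=1$. As in the proof of Theorem~\ref{thm:gen}, it suffices to sample $\nu_\Lambda$. Set $\bar M=M+k\Lambda L\leqslant2k\kappa_*$ and $\eta=\theta/(3\bar M)$. From $x_j$, the proximal sampler draws $w_j\sim\mathcal N(x_j,\eta I)$, and then draws $x_{j+1}$ from the density proportional to
\begin{equation}\label{eq:rgo}
\nu_\Lambda(x)\exp\big(-|x-w_j|^2/(2\eta)\big).
\end{equation}
The law $\nu_\Lambda$ satisfies a log-Sobolev inequality with constant $1$. Each iteration therefore multiplies the KL divergence from $\nu_\Lambda$ by at most $(1+\eta)^{-2}$~\cite[Theorem 3]{CCSW}.

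Start from $x_0\sim\mathcal N(0,I)$. The potential of $\nu_\Lambda$ has gradient of norm at most $(kpB)^C(1+|x|)$ almost everywhere. By the log-Sobolev inequality, the initial divergence is at most $(kpB)^C$. Hence $C\ell/\eta\leqslant Ck^{10}\kappa_*\ell$ iterations give TV error $\eps/3$. By Talagrand's transport inequality, the laws of all iterates lie within ${\sf W}_2$ distance $(kpB)^C$ of $\mathcal N(0,I)$. By Markov's inequality, with probability at least $1-\eps/3$, all the $|w_j|$ are at most $(kpB/\eps)^C$. We abort if this bound fails.

For $\mu\in[0,1]^k$, the Hessian of $f+\Lambda\mu\cdot\phi+|\cdot-w_j|^2/(2\eta)$ has its spectrum in $[\eta^{-1}-\bar M,\eta^{-1}+\bar M]$. The ratio of these endpoints is at most $1+\theta$. After the change of variables $x=(\eta^{-1}-\bar M)^{-1/2}z$, the law~\eqref{eq:rgo} is thus a flat instance with $G\leqslant(kpB/\eps)^C$. Its draws are of the form~\eqref{eq:lag}, with condition number at most $1+\theta$. Apply Proposition~\ref{prop:core} at each iteration, with error $\eps/3$ divided by the number of iterations. Each application uses at most $(k\ell)^C$ draws, and coupling with the exact chain completes the proof.\qed

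\subsection{Proof of Corollary~\ref{cor}}

Run the algorithm of Theorem~\ref{thm:gen} or Theorem~\ref{thm:smooth} with error $\eps/3$, and let $N$ be its bound on the number of draws. Each draw has condition number at most $\kappa$, where $\kappa=2k\kappa_*$ in case (a) and $\kappa=2$ in case (b).

We first bound the vectors $y$ that occur in a normalized instance when the draws are exact. At a state $(t,y,\mu)$, the mode $x^*$ of $X$ satisfies $|x^*|\leqslant(G+|y|)/(1+t)$. Let $r=(6pN/\eps)^{1/2}$. By (F3) and a union bound, with probability at least $1-\eps/3$, every execution of Step 1 has $|X-x^*|\leqslant r$ and $|Z|\leqslant r$. Each generation then increases $|y|/(1+t)$ by at most $G+2r$. So $\log(G+|y|)\leqslant C(k+\ell)$ throughout, and we abort if this bound fails.

Now consider one draw, with its potential $h$ rescaled to be $1$-strongly convex. Let $\eps'=\eps/(6N)$. Accelerated gradient descent finds $\hat x$ with $|\nabla h(\hat x)|\leqslant\eps'$ in $C\sqrt\kappa\,(k+\ell)$ queries. The potential $h(x)-\nabla h(\hat x)\cdot x$ has the known minimizer $\hat x$. By the log-Sobolev and Pinsker inequalities, its law is within $\eps'$ of the desired one. We sample it to error $\eps'$ with $\Q(p,\kappa,\eps')$ queries, and use one more query to evaluate $\phi$.

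Coupling the draws one at a time adds error at most $2N\eps'=\eps/3$. Multiplying the cost of one draw by $N$ gives both bounds.\qed

\subsection{Proof of Proposition~\ref{prop:conv}}

Let $h$ be an unconstrained potential on $\R^n$ with condition number $\kappa$ and minimizer $0$. After rescaling and one query, we may assume that $2I\preccurlyeq\nabla^2h\preccurlyeq2\kappa I$ and $h(0)=0$. Put $h_0=h-|\cdot|^2/2\geqslant0$ and $\Delta=(p-n-2)/4\geqslant p/5$. On $\R^n\times\R^{p-n}$, define
\[
f(x,z)=\frac{|x|^2+|z|^2}2,\qquad\phi(x,z)=\frac{h_0(x)+|z|^2/2}{\Delta}-1 .
\]
Then $D=0$ and $L\leqslant2\kappa/\Delta$, so $\kappa_*\leqslant11\kappa$, and $B=11\kappa$ is admissible. A query to this instance costs one query to $h$.

Let $w=\Delta-|z|^2/2$. Under $\nu$, the pair $(x,w)$ has density proportional to
\[
e^{-|x|^2/2-w}\,\mathbf 1\{h_0(x)\leqslant w\}\,\psi(w),\qquad\psi(w)=\big((1-w/\Delta)_+\,e^{w/\Delta}\big)^{2\Delta}.
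\]
For $w\geqslant0$, we have $1-2w^2/\Delta\leqslant\psi(w)\leqslant1$, since $1-a^2\leqslant(1-a)e^a\leqslant1$ on $[0,1]$.

If $\psi$ is replaced by $1$, then $x$ has density proportional to $e^{-h}$, and $w-h_0(x)$ is a standard exponential variable. Convexity gives $h(x/2)\leqslant h(x)/2$, so $\E e^{h(x)/2}\leqslant2^n$ and $\E w^2\leqslant Cn^2$ under this law. The TV distance between the two laws is thus at most $1-\E\psi(w)\leqslant Cn^2/\Delta\leqslant\eps$. Returning the $x$-part of a constrained sample proves the first claim.

If $h$ is quadratic, then $\K$ is a centered ellipsoid. By~\cite{CDL}, sampling a centered Gaussian in dimension $n$ with condition number $\kappa$, to a small universal TV error, requires $c\min(\sqrt\kappa,n)$ queries. Taking $n\asymp\sqrt p$ proves the second claim.\qed

\end{document}
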